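\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prob}[theo]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ch}{\mathsf{C}}

\title{Exact optimality of one order statistic\\ for cardinality estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the number $\theta$ of distinct words in a stream. Chassaing and Gerin proved that when the algorithm \textsc{MinCount} keeps $M$ hashed values, regular unbiased estimators have quadratic error at least $\theta^2/(M-2)+o(\theta^2)$. We strengthen this theorem in two ways.

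First, we allow any mergeable algorithm whose memory consists of $K$ selected hashed values, $D$ continuous registers and $B$ bits, with $K+D+B=M$. Its state can be simulated exactly, without knowing $\theta$, from the $M$-th smallest hashed value. This statistic is therefore optimal for every $\theta$ and every loss function, and the least variance of an unbiased estimator is exactly $\theta(\theta-M+1)/(M-2)$.

Second, the simulation extends to the whole history of the memory. Unbiased estimators that use this history have variance at least $(\theta-M)(\theta-M-1)/(2M)$, and one more cell of memory attains this value.
\end{abstract}

\section{Introduction}

A sequence of words is read once, and one asks for the number $\theta$ of distinct words in it. A small memory can only give an estimate of $\theta$. The designer then has two choices to make: what to keep in memory, and which function of the memory to return. The optimality theorem of Chassaing and Gerin \cite{CG} deals with the second choice, for one algorithm and in the limit $\theta\to\infty$. We deal with both choices, at finite $\theta$.

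\begin{prob}\label{prob}
Among the algorithms with $M$ cells of memory, is there one that is at least as accurate as all the others, for every $\theta$ and every way of measuring the error?
\end{prob}

For the class of algorithms in Definition~\ref{def:type} the answer is yes: one should keep the $M$ smallest hashed values.

\subsection{Counting with hashed values}

As in \cite{CG}, the hash function is ideal. The hashed values $X_1,\dots,X_\theta$ of the distinct words, in order of first appearance, are independent and uniform on $[0,1]$. We write $X_{(M)}$ for the $M$-th smallest.

Giroire's \textsc{MinCount} \cite{Gi} cuts $[0,1]$ into $m$ equal intervals and keeps the $k$ smallest values of each. Let $X_{(k),i}$ be the distance from the left end of the $i$-th interval to its $k$-th smallest value, or $1/m$ if there is no such value. Set $M=km$. The estimator of \cite{CG} is
\[
\hat\xi=\frac{M-1}{\sum_{i=1}^m X_{(k),i}} .
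\]
For $m=1$ the algorithm is known as \emph{bottom-$M$}, and $\hat\xi=(M-1)/X_{(M)}$.

\begin{prop}[Chassaing--Gerin {\cite[Theorem 3.1]{CG}}]\label{prop:CG}
Let $\xi$ be a continuous function of $(X_{(k),i})_{i\le m}$ that satisfies the growth conditions of \cite{CG}. Let $b(\theta)$ be its bias when the $X_{(k),i}$ are replaced by independent Gamma$(k,\theta)$ variables. Then
\[
\E[(\xi-\theta)^2]\ge (1+b'(\theta))^2\,\frac{\theta^2}{M}+o(\theta^2).
\]
If $b\equiv0$, then $\E[(\xi-\theta)^2]\ge\theta^2/(M-2)+o(\theta^2)$, and $\hat\xi$ attains this bound.
\end{prop}

Later work falls into three groups. The first studies particular algorithms. Beyer et al.\ \cite{Be} computed the exact variance for bottom-$M$. Cohen \cite{Co} found the best unbiased estimators for bottom-$M$ and for the minima of $M$ independent hash functions. Cohen and Kaplan \cite{CK} showed that the first of these two algorithms carries more information than the second; this is the closest earlier comparison that we know. Gerin \cite{Ge} gave deviation inequalities at finite $\theta$ for \textsc{MinCount} with $k=1$ and for HyperLogLog \cite{HLL}.

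The second group bounds the accuracy in terms of the number of bits. The bound of Indyk and Woodruff \cite{IW} covers all algorithms, up to a constant factor. Sharp constants are known for a subclass of the mergeable algorithms, called \emph{linearizable}. The product of memory and relative variance is then at least $1.98$ for entropy (Pettie and Wang \cite{PW}) and $2.459$ for a fixed number of bits (Jiang, Wang and Yao \cite{JWY}). Both bounds concern the worst $\theta$ in a very wide range.

The third group uses the history of the memory. The \emph{HIP} or \emph{martingale} estimator of Cohen \cite{Co} and Ting \cite{Ti} roughly halves the variance of bottom-$M$. Asymptotic lower bounds for such estimators are given in \cite{Co} for algorithms based on minima, and in \cite{PWY} for linearizable ones.

\subsection{Algorithms with $M$ cells}

A \emph{sketch} is a map $\sigma$ from the finite subsets of $[0,1]$ to a standard Borel space $\cS$, such that $\sigma(A\cup\{x\})$ is a Borel function of $\sigma(A)$ and $x$. It can thus be computed in one pass, and its state depends neither on the order of the words nor on repetitions. By induction on $|A''|$,
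\begin{equation}\label{eq:cong}
\sigma(A)=\sigma(A')\quad\Longrightarrow\quad\sigma(A\cup A'')=\sigma(A'\cup A'').
\end{equation}
So the \emph{merge} $\sigma(A)\vee\sigma(A')=\sigma(A\cup A')$ is well defined. It is associative, commutative and idempotent. For any such operation, we write $y\le y'$ when $y\vee y'=y'$.

\begin{defi}\label{def:type}
A sketch has \emph{type $(K,D,B)$}, and $M=K+D+B$ \emph{cells}, if it can be written $\sigma=(s,r,\omega)$ with the following components.
\begin{enumerate}
\item \emph{Selected values.} The map $s$ is itself a sketch, with $s(A)\subseteq A$ and $|s(A)|\le K$.
\item \emph{Continuous registers.} We have $r(A)=\bigvee_{x\in A}\rho(x)$, where $\rho$ is a Borel map into a Borel set $T\subseteq\bbR^D$. The operation $\vee$ on $T$ is continuous, associative, commutative and idempotent, with a neutral element $o$. Each $y\in T$ is joined to $o$ by a path in $\{y'\in T:y'\le y\}$.
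\item \emph{Bits.} The component $\omega(A)\in\{0,1\}^B$ is arbitrary. Its update may use the whole state.
\end{enumerate}
\end{defi}

The path condition prevents a register from encoding arbitrarily many bits in its digits.

\textsc{MinCount} has type $(km,0,0)$. The minima of $D$ hash functions, however correlated, form a sketch of type $(0,D,0)$. Every sketch with at most $2^B$ states, linearizable or not, has type $(0,0,B)$. Our bounds also apply to any function of a sketch. For instance, HyperLogLog is a function of \textsc{MinCount} with $k=1$.

The main result, Theorem~\ref{th:main}, says that $X_{(M)}$ is at least as informative as any sketch with $M$ cells, in the sense of Blackwell \cite{Bl}. Both bounds of Proposition~\ref{prop:CG} then have counterparts for all these sketches, with no error term and no regularity assumption on the estimator. For sketches made of bits alone, our bounds hold at each $\theta$ and without linearizability, but they do not imply the constants of \cite{PW,JWY}.

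\medskip
\noindent{\bf Structure of the paper.} In Section~\ref{sec:sim} we simulate a sketch from $X_{(M)}$. The simulation rests on a positivity statement about finite sets, whose homological proof closes that section. Section~\ref{sec:opt} contains the main theorem, the case of equality, and the extension to estimators that use the history.

\section{Simulation from one order statistic}\label{sec:sim}

From now on $\sigma$ is a sketch with $M\ge1$ cells. We set $S_\theta=\sigma(\{X_1,\dots,X_\theta\})$ and write $\nu_\theta$ for its law. We denote by $a(y)$ the probability that a new uniform value modifies the state $y$.

\subsection{The reference model}

For $\theta\ge M$, let $W_\theta$ be the $M$-th smallest of $X_1,\dots,X_\theta$. Its density is
\[
\beta_\theta(u)=M\binom\theta M u^{M-1}(1-u)^{\theta-M},\qquad 0<u<1 .
\]
For $\theta<M$, bottom-$M$ knows $\theta$ exactly, and we let $W_\theta$ be a formal symbol $\star_\theta$. Let $\mu_\theta$ be the law of $W_\theta$.

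This model is \emph{complete}: if $f\beta_M$ is integrable and $\int f\beta_\theta=0$ for all $\theta\ge M$, then $f=0$ almost everywhere. Indeed, $f(u)u^{M-1}$ is then orthogonal to all polynomials.

The only property of $\sigma$ needed for the simulation is the following. It is proved in Section~\ref{sec:proof}.

\begin{prop}\label{prop:pos}
For every finite set $E\subset[0,1]$ and every state $\tau$, the power series
\begin{equation}\label{eq:series}
\sum_{A\subseteq E,\ \sigma(A)=\tau} z^{|E|-|A|}\,(1-z)^{|A|-M}
\end{equation}
has nonnegative coefficients.
\end{prop}

\subsection{Comparison in the sense of Blackwell}

\begin{prop}\label{prop:sim}
There is a Markov kernel $\Lambda$ such that $\mu_\theta\Lambda=\nu_\theta$ for all $\theta\ge0$.
\end{prop}

\begin{proof}
Set $\Lambda(\star_\theta,\cdot)=\nu_\theta$ for $\theta<M$. Fix a Borel set $C\subseteq\cS$ and $N\ge M$. Apply Proposition~\ref{prop:pos} to $E=\{X_1,\dots,X_N\}$, sum over $\tau\in C$ and take expectations. This gives
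\[
\sum_{\theta=0}^N\binom N\theta\nu_\theta(C)\,z^{N-\theta}(1-z)^{\theta-M}=\sum_{j\ge M}h_j(C)\,z^{j-M},\qquad h_j(C)\ge0 .
\]
The series for $C$ and for its complement add up to $(1-z)^{-M}$. Hence $h_j(C)=g_N(j)\binom{j-1}{M-1}$ with $0\le g_N(j)\le1$.

On the left, the terms with $\theta<M$ are divisible by $z^{N-M+1}$, and the others are polynomials of degree at most $N-M$. So the terms with $\theta\ge M$ add up to
\[
\sum_{j=M}^N h_j(C)\,z^{j-M}\,\bigl(z+(1-z)\bigr)^{N-j}.
\]
The polynomials $z^{N-\theta}(1-z)^{\theta-M}$, for $M\le\theta\le N$, are linearly independent. Comparing their coefficients, we get
\[
\nu_\theta(C)=\sum_{j=M}^N g_N(j)\,\frac{\binom{j-1}{M-1}\binom{N-j}{\theta-M}}{\binom N\theta},\qquad M\le\theta\le N .
\]
For fixed $\theta$, the fraction equals $N^{-1}(\beta_\theta(j/N)+o(1))$ as $N\to\infty$, uniformly in $j$. Put $g_N(j)=0$ for $j<M$, and let $g_C$ be a weak limit point in $L^2[0,1]$ of the functions $u\mapsto g_N(\lceil Nu\rceil)$. Then $0\le g_C\le1$, and $\nu_\theta(C)=\int g_C\beta_\theta$ for all $\theta\ge M$.

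By completeness, $g_\cS=1$ almost everywhere, and $g_{\bigcup C_i}=\sum g_{C_i}$ almost everywhere for each disjoint sequence $(C_i)$. Since $\cS$ is standard Borel, the usual construction of regular conditional distributions gives a kernel with $\Lambda(u,C)=g_C(u)$ for almost every $u$.
\end{proof}

\begin{rem}[The number $M$ is sharp for every type]
Let $M\ge2$, and cut $[0,1]$ into $M$ intervals. Give each interval one cell: a selected value or a register holds its minimum, and a bit tells whether it was hit. The event that all intervals are hit has probability $0$ for $\theta=M-1$, and positive probability for $\theta=M$. The laws of $X_{(M-1)}$ for these two values of $\theta$ are equivalent. So this sketch cannot be simulated from $X_{(M-1)}$.
\end{rem}

\begin{rem}[Small generating sets are not enough]
Colour the four quarters of $[0,1]$ by $\mathbb Z/4$. Let the state be the set of colours seen if it lies in some $\{i,i+1\}$, and $\top$ otherwise. Every set has a subset of size at most $2$ with the same state. Here $\nu_\theta(\top)=1-4\cdot2^{-\theta}+4\cdot4^{-\theta}$ for $\theta\ge1$. By completeness, a simulation from $X_{(2)}$ would satisfy
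\[
u\,\Lambda(u,\top)=u-4(u-\tfrac12)_++4(u-\tfrac34)_+
\]
almost everywhere, and this is negative near $u=3/4$.

This sketch can be run with one value and one bit. Keep the least value of colour $i$, and let the bit tell whether $i+1$ was seen; when no value is kept, the bit distinguishes $\emptyset$ from $\top$. Thus the requirement that $s$ be a sketch by itself cannot be removed from Definition~\ref{def:type}.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:pos}}\label{sec:proof}

Let $F$ be a finite ordered set, and let $\cU\subseteq2^F$ be an \emph{up-set}, that is, a family closed under taking supersets. Let $\ch(\cU)$ be the chain complex over $\bbQ$ with one generator $[A]$ of degree $|A|$ for each $A\in\cU$, and with
\[
\partial[A]=\sum_{e\in A}(-1)^{|\{e'\in A:\,e'<e\}|}\,[A\setminus\{e\}].
\]
Sets outside $\cU$ count as $0$. We write $H_i(\cU)$ for its homology. For $G\subseteq F$, set
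\[
\cU/G=\{A\subseteq F\setminus G:\ A\cup G\in\cU\}.
\]

The first lemma turns vanishing of homology into positivity. It is essentially known: it combines Hochster's computation for face rings with Stanley's use of regular sequences (see \cite[Chapter 5]{BH}), and Kalai \cite{Ka} proved inequalities of the same kind for Leray complexes. We give a proof in the form we need.

\begin{lem}\label{lem:alg}
Let $\cU\subseteq 2^F$ be a nonempty up-set and $L\ge0$ an integer. Assume that $H_i(\cU/G)=0$ for all $G\subseteq F$ and $i>L$. Then $\sum_{A\in\cU}z^{|F|-|A|}(1-z)^{|A|-L}$ has nonnegative coefficients.
\end{lem}

\begin{proof}
Let $n=|F|$. If $n\le L$, each term has nonnegative coefficients, so assume $n>L$. For $w\in\mathbb N^F$, let $Z(w)=\{e:w_e=0\}$. In $R=\bbQ[\zeta_e:e\in F]$, the monomials $\zeta^w$ with $Z(w)\notin\cU$ span a proper ideal $I$. The Hilbert series of $R/I$ is
\[
\sum_{A\in\cU}\Bigl(\frac z{1-z}\Bigr)^{n-|A|}.
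\]

We compute $\mathrm{Tor}^R_i(R/I,\bbQ)$ with the Koszul complex of $R/I$. Its part of multidegree $w$ is the complex $\ch$ of the up-set
\[
\{A\subseteq F\setminus Z(w):\ Z(w-\mathbf 1_A)\in\cU\}.
\]
If $w_e\ge2$ for some $e$, membership in this family does not depend on whether $e\in A$. The complex is then the cone of an identity map, hence acyclic. Otherwise the family is $\cU/Z(w)$. So $\mathrm{Tor}_i$ vanishes for $i>L$, and $R/I$ has projective dimension at most $L$.

By the Auslander--Buchsbaum formula, depth and projective dimension add up to $n$. Thus $R/I$ has depth at least $n-L$. As $\bbQ$ is infinite, $R/I$ has a regular sequence of $n-L$ linear forms \cite[\S\S1.3, 1.5]{BH}. Taking the quotient by this sequence multiplies the Hilbert series by $(1-z)^{n-L}$. The series in the statement is therefore a Hilbert series, and its coefficients are dimensions.
\end{proof}

For disjoint finite sets $G,F\subset[0,1]$, define
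\[
\cU_\sigma(G,F)=\{A\subseteq F:\ \sigma(G\cup A)=\sigma(G\cup F)\},
\]
and define $\cU_r(G,F)$ in the same way. By \eqref{eq:cong}, these are up-sets. We now treat the three kinds of cells in turn.

\begin{lem}[Selected values]\label{lem:sel}
For every $A$, we have $s(s(A))=s(A)$.
\end{lem}

\begin{proof}
Let $G=s(A)$. Suppose that $G_1,G_2\subseteq G$ satisfy $s(G_1)=s(G_2)$, and that $x\in G_1\setminus G_2$. Adding $A\setminus\{x\}$ to both sets gives $s(A)=s(A\setminus\{x\})$. This is impossible, since only the first of these contains $x$. So $s$ is a bijection of $2^G$. It maps each set to a subset of itself, so it is the identity on $2^G$.
\end{proof}

The next lemma is in the spirit of Lawson's comparison of breadth and dimension in topological semilattices \cite{La}.

\begin{lem}[Registers]\label{lem:reg}
We have $H_i(\cU_r(G,F))=0$ for $i>D$.
\end{lem}

\begin{proof}
Write $\cU=\cU_r(G,F)$ and $\Omega=[0,1]^F$. For $A\subseteq F$, let $\Omega_A$ be the face on which $t_e=0$ for all $e\notin A$. Call a face \emph{marked} if it is $\{t_e=1\}$ for some $e$, or if it is $\Omega_A$ for a maximal element $A$ of $2^F\setminus\cU$. Let $\Sigma$ be the union of the marked faces. The open faces of $\Omega$ outside $\Sigma$ are the relative interiors of the $\Omega_A$ with $A\in\cU$. So $\ch(\cU)$ is, up to sign, the cellular chain complex of the pair $(\Omega,\Sigma)$.

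For $e\in F$, choose a path $\gamma_e$ from $o$ to $\rho(e)$ that stays below $\rho(e)$. Define a continuous map $\Phi:\Omega\to T$ by
\[
\Phi(t)=r(G)\vee\bigvee_{e\in F}\gamma_e(t_e).
\]
Let $A$ be maximal in $2^F\setminus\cU$, and let $e\in F\setminus A$. Then $A\cup\{e\}\in\cU$, so $\rho(e)\not\le r(G\cup A)$. For $t\in\Omega_A$ we have $\Phi(t)\le r(G\cup A)$, hence $\Phi(t)\vee\rho(e)\ne\Phi(t)$. By compactness there is $\eta>0$ such that $\|\Phi(t)\vee\rho(e)-\Phi(t)\|\ge\eta$ for all such $A$, $e$ and $t$. Define a continuous map $\Psi:T\to\Omega$ by
\[
\Psi(y)_e=\bigl(1-\|y\vee\rho(e)-y\|/\eta\bigr)_+ .
\]

Then $\Psi\circ\Phi$ maps each marked face into itself. For $\Omega_A$ this is the choice of $\eta$, and for $\{t_e=1\}$ it holds because $\rho(e)\le\Phi(t)$ there. Faces are convex, so $\Psi\circ\Phi$ is homotopic to the identity as a map of the pair $(\Omega,\Sigma)$. It also factors through the compact pair $(\Phi(\Omega),\Phi(\Sigma))$ in $\bbR^D$. This pair has no \v Cech cohomology above degree $D$, since it has arbitrarily fine open covers with nerves of dimension at most $D$. Hence $H^i(\Omega,\Sigma;\bbQ)=0$ for $i>D$, and the lemma follows by duality.
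\end{proof}

For the bits we use a theorem of Meshulam \cite{Me}. Let $\mathcal L$ be a finite lattice with at least two elements. \emph{If the order complex of $\mathcal L\setminus\{\min\mathcal L,\max\mathcal L\}$ has nonzero reduced homology in degree $p-2$, then $|\mathcal L|\ge2^p$.} (The order complex of a poset has the chains as its simplices. The empty complex has homology in degree $-1$.)

\begin{lem}[Bits]\label{lem:bits}
Assume that $s(G\cup A)$ is the same for all $A\subseteq F$. Then $H_i(\cU_\sigma(G,F))=0$ for $i>D+B$.
\end{lem}

\begin{proof}
Write $\bar A=\sigma(G\cup A)$, $\tau=\bar F$ and $\cV=\cU_r(G,F)$. The set $J=\{\bar A:A\in\cV\}$ is closed under $\vee$, and its greatest element is $\tau$. Its elements differ only in their bits, so $|J|\le2^B$.

For $y\in J$, let $F_y$ be the union of all $A\subseteq F$ with $\bar A\le y$. Then $\sigma(G\cup F_y)=y$, and $\bar A\le y$ if and only if $A\subseteq F_y$. Since $r(G\cup F_y)=r(G\cup F)$,
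\[
\cV_y:=\{A\in\cV:\bar A\le y\}=\cU_r(G,F_y).
\]
By Lemma~\ref{lem:reg}, $\ch(\cV_y)$ has no homology above degree $D$.

Let $\mathsf T$ be the complex with generators $[A;y_1,\dots,y_p]$ of degree $|A|+p$, where $p\ge0$, $A\in\cV$, and
\[
\tau=y_0>y_1>\dots>y_p\ge\bar A\quad\text{in }J.
\]
Its differential is $\partial+(-1)^{|A|}\partial'$. Here $\partial$ acts on $A$ as in $\ch(\cV)$, and $\partial'$ is the alternating sum of the deletions of $y_1,\dots,y_p$. We compute the homology of $\mathsf T$ in two ways.

The generators with $\bar A<\tau$ span a subcomplex, and the quotient is $\ch(\cU_\sigma(G,F))$. Filter this subcomplex by $|A|$. For each fixed $A$ we obtain a shift of the augmented chain complex of the poset $\{y\in J:\bar A\le y<\tau\}$. This poset has a least element, so its complex is acyclic. Therefore $\mathsf T$ has the same homology as $\ch(\cU_\sigma(G,F))$.

Next, the differential either keeps or raises the last element $y_p$. Filter $\mathsf T$ by this element, along a linear extension of $J$. The quotient for $y_p=\tau$ is $\ch(\cV)$. The quotient for $y_p=y<\tau$ is the tensor product of $\ch(\cV_y)$ with a shift of the augmented chain complex of the open interval $(y,\tau)$ of $J$. In the second factor, the simplex $\{y_1,\dots,y_{p-1}\}$ has dimension $p-2$ and contributes $p$ to the degree. The interval $[y,\tau]$ is a lattice with at most $2^B$ elements. By Meshulam's theorem, the second factor has homology only for $p\le B$. By the K\"unneth formula, no quotient has homology above degree $D+B$, and so neither has $\mathsf T$.
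\end{proof}

We can now prove Proposition~\ref{prop:pos}. Assume that the sum \eqref{eq:series} is not empty, and let $E'$ be the union of the sets that occur in it. Then $\sigma(E')=\tau$. Put $G=s(E')$ and $F=E'\setminus G$. Every set with state $\tau$ contains $G$. So the sets in \eqref{eq:series} are the $G\cup A$ with $A\in\cU:=\cU_\sigma(G,F)$.

By Lemma~\ref{lem:sel}, $s(G)=s(E')$. Hence $s(G\cup A)=G$ for all $A\subseteq F$, by \eqref{eq:cong}. For $G'\subseteq F$ we have $\cU/G'=\cU_\sigma(G\cup G',F\setminus G')$, and Lemma~\ref{lem:bits} applies to this family. By Lemma~\ref{lem:alg}, the series
\[
\sum_{A\in\cU}z^{|F|-|A|}(1-z)^{|A|-D-B}
\]
has nonnegative coefficients. So has $z^{|E|-|E'|}(1-z)^{|G|-K}$, because $|G|\le K$. The product of these two series is \eqref{eq:series}.\qed

\section{Optimality of $(M-1)/X_{(M)}$}\label{sec:opt}

Estimators are real Borel functions, integrable for every $\theta\ge M$. The bias $b(\theta)=\E_\theta[\xi]-\theta$ is now taken in the true model, and we set $\nabla b(\theta)=b(\theta)-b(\theta-1)$. We call $\xi$ \emph{unbiased} if $b(\theta)=0$ for all $\theta\ge M$.

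\begin{theo}[Optimality among sketches with $M$ cells]\label{th:main}
Let $\sigma$ be a sketch with $M\ge3$ cells, and let $\xi$ be an estimator based on its state.
\begin{enumerate}
\item[(i)] There is a randomized estimator based on $W_\theta$ alone that has the same law as $\xi$ for every $\theta$. It therefore has the same risk for every loss function.
\item[(ii)] For every $\theta\ge M+2$,
\[
\E_\theta[(\xi-\theta)^2]\ \ge\ \bigl(1+\nabla b(\theta)\bigr)^2\ \frac{\theta(\theta-M-1)}{M}+b(\theta)^2 .
\]
\item[(iii)] If $\xi$ is unbiased, then $\E_\theta[\varphi(\xi)]\ge\E_\theta[\varphi((M-1)/X_{(M)})]$ for every $\theta\ge M$ and every convex $\varphi\ge0$. In particular,
\begin{equation}\label{eq:var}
\Var_\theta(\xi)\ \ge\ \frac{\theta(\theta-M+1)}{M-2}.
\end{equation}
Bottom-$M$ with the estimator $(M-1)/X_{(M)}$ attains these bounds.
\item[(iv)] If $b(\theta)=o(\theta)$, then $\liminf_{\theta\to\infty}\Var_\theta(\xi)/\theta^2\ge1/(M-2)$.
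\end{enumerate}
\end{theo}

\begin{proof}
(i) Draw a state from $\Lambda(W_\theta,\cdot)$ and apply $\xi$ to it.

For the other items, set $f(u)=\int\xi(y)\,\Lambda(u,dy)$. Then $f(W_\theta)$ has the same mean as $\xi$. By Jensen's inequality, $\E[\varphi(f(W_\theta))]\le\E_\theta[\varphi(\xi)]$ for convex $\varphi\ge0$. It is thus enough to prove the bounds for $f$.

(ii) We use the Hammersley--Chapman--Robbins argument. Let
\[
Z=\frac{\beta_{\theta-1}(W_\theta)}{\beta_\theta(W_\theta)}-1=\frac{\theta-M}{\theta(1-W_\theta)}-1 .
\]
Then $\E[Z]=0$ and $\E[f(W_\theta)Z]=-(1+\nabla b(\theta))$. Moreover,
\[
\E[(1-W_\theta)^{-2}]=\frac{\theta(\theta-1)}{(\theta-M)(\theta-M-1)},\qquad\text{so}\qquad\E[Z^2]=\frac M{\theta(\theta-M-1)} .
\]
The Cauchy--Schwarz inequality gives the claim.

(iii) We have $\E[1/W_\theta]=\theta/(M-1)$, so completeness gives $f(u)=(M-1)/u$ almost everywhere. The variance follows from $\E[W_\theta^{-2}]=\theta(\theta-1)/((M-1)(M-2))$.

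(iv) Let $\ell=\liminf\E[f(W_\theta)^2]/\theta^2$, which we may assume finite. The density $d_\theta$ of $\theta W_\theta$ tends in $L^1$ to $d(x)=x^{M-1}e^{-x}/(M-1)!$. Along a subsequence, $\theta^{-1}f(x/\theta)\sqrt{d_\theta(x)}$ converges weakly in $L^2(0,\infty)$ to some $\phi\sqrt d$ with $\int\phi^2d\le\ell$.

For an integer $t\ge1$, the ratio $\beta_{t\theta}(x/\theta)/\beta_\theta(x/\theta)$ is uniformly bounded and tends to $t^Me^{-(t-1)x}$. Its product with $\sqrt{d_\theta}$ therefore converges in $L^2$, and
\[
t=\lim\frac{\E[f(W_{t\theta})]}\theta=\int_0^\infty\phi(x)\,t^Me^{-(t-1)x}\,d(x)\,dx .
\]
The function $(M-1)/x$ satisfies the same identities. Since polynomials in $e^{-x}$ determine a finite signed measure, $\phi(x)=(M-1)/x$ almost everywhere. Thus $\ell\ge(M-1)/(M-2)$, which gives the claim.
\end{proof}

\subsection{The case of equality}

In Proposition~\ref{prop:CG}, all pairs $(k,m)$ with the same product perform equally well. At finite $\theta$ they do not. The converse part of the next theorem rests on a Beta law that Campi and Garatti \cite{CaGa} found for fully supported optimization problems.

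\begin{theo}\label{th:eq}
Let $s$ be a sketch of type $(M,0,0)$, with $M\ge3$. If an unbiased estimator attains \eqref{eq:var} for one $\theta\ge M$, then $s$ almost surely keeps all of $X_1,\dots,X_M$. Conversely, if $s$ has this property, then $(M-1)/a(S_\theta)$ is unbiased and attains \eqref{eq:var} for every $\theta\ge M$.

In particular, for \textsc{MinCount} with $m\ge2$, inequality \eqref{eq:var} is strict for every unbiased estimator and every $\theta\ge M$.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:sel} and \eqref{eq:cong}, $s(A)=y$ holds if and only if $y\subseteq A$, $s(y)=y$, and no point of $A\setminus y$ modifies the state $y$. So on the states with $|y|=v$ and $s(y)=y$, the law $\nu_\theta$ is $\binom\theta v(1-a(y))^{\theta-v}$ times a measure that does not depend on $\theta$. Hence, for $\theta\ge M$,
\begin{equation}\label{eq:lr}
\frac{d\nu_\theta}{d\nu_M}(y)=\binom\theta{|y|}\binom M{|y|}^{-1}(1-a(y))^{\theta-M}.
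\end{equation}

Suppose that $\xi$ attains \eqref{eq:var} for one $\theta$. Then, for almost every $u$, $\xi$ has variance zero under $\Lambda(u,\cdot)$, and so equals $(M-1)/u$. Writing $U=(M-1)/\xi\in(0,1)$, we get $d\nu_\theta/d\nu_M=\binom\theta M(1-U)^{\theta-M}$ for all $\theta\ge M$. Comparison with \eqref{eq:lr} as $\theta\to\infty$ gives first $a=U$ and then $|y|=M$, $\nu_M$-almost surely.

Conversely, assume that $|y|=M$ holds $\nu_M$-almost surely. Integrating \eqref{eq:lr} gives $\int(1-a)^j\,d\nu_M=\binom{M+j}M^{-1}$ for all $j\ge0$. These are the moments of $1-W_M$, so $a(S_M)$ has density $\beta_M$. By \eqref{eq:lr}, $a(S_\theta)$ has density $\beta_\theta$.

Finally, when $m\ge2$, the first $M$ values fall in the same interval with positive probability, and \textsc{MinCount} then keeps only $k<M$ of them.
\end{proof}

For \textsc{MinCount}, $a(S_\theta)=\sum_iX_{(k),i}$. The estimator $(M-1)/a(S_\theta)$ is thus the natural extension of $\hat\xi$.

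\subsection{The case of estimators that use the history}

The \emph{history} $\cH_\theta$ of a sketch is the ordered list of the hashed values that have modified its state. Suppose that an algorithm runs the sketch, and has an unlimited extra memory that it updates only when the state changes, from the state and the new value. Its output is then a function of $\cH_\theta$. Such algorithms depend on the order of the words, and Theorem~\ref{th:main} does not cover them.

Let $\cH^*_\theta$ be the list of the successive distinct values of $W_0,\dots,W_\theta$. It is a function of the history of bottom-$M$.

\begin{theo}\label{th:hist}
Let $\sigma$ be a sketch with $M\ge1$ cells.
\begin{enumerate}
\item[(i)] There is a Markov kernel that maps the law of $\cH^*_\theta$ to the law of $\cH_\theta$ for every $\theta$.
\item[(ii)] For every estimator $\xi$ based on $\cH_\theta$ and every $\theta\ge M+2$,
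\[
\Var_\theta(\xi)\ \ge\ \bigl(1+\nabla b(\theta)\bigr)^2\ \frac{(\theta-M)(\theta-M-1)}{2M}.
\]
\end{enumerate}
The HIP estimator of bottom-$(M+1)$ is unbiased, and its variance is exactly $(\theta-M)(\theta-M-1)/(2M)$.
\end{theo}

Szegedy \cite{Sz} proved a statement of the same form, optimality up to one extra cell, for priority sampling. The coupling below adapts that of Diaconis and Fill \cite{DF} for intertwined Markov chains. Here it must also ensure that the sketch moves only when $W$ does.

\begin{proof}
The sequence $(S_n)$ is a Markov chain; call its kernel $P$. Given $W_0,\dots,W_n$ with $n\ge M$, the $M-1$ values below $W_n$ form a uniform sample of $(0,W_n)$. So $(W_n)$ is also a Markov chain, with kernel
\[
P^*(w,\cdot)=(1-\alpha(w))\,\delta_w+Q^*(w,\cdot).
\]
For $u\in(0,1)$, $\alpha(u)=u$ and $Q^*(u,dv)=M(v/u)^{M-1}\mathbf 1_{v<u}\,dv$. For the symbols, $\alpha(\star_n)=1$ and $Q^*(\star_n,\cdot)=\mu_{n+1}$.

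\emph{Step 1: two properties of $\Lambda$.} We claim that, for every symbol $w$ and almost every $w\in(0,1)$,
\begin{equation}\label{eq:good}
\Lambda P(w,\cdot)=P^*\Lambda(w,\cdot)\qquad\text{and}\qquad\Lambda\bigl(w,\{a>\alpha(w)\}\bigr)=0 .
\end{equation}
We have $\mu_\theta\Lambda P=\nu_{\theta+1}=\mu_\theta P^*\Lambda$ for all $\theta$. The first identity follows from completeness, applied to a countable algebra that generates the Borel sets.

The second identity is trivial for symbols. Suppose that no proper subset of a finite set $E$ has the same state as $E$. Then \eqref{eq:series}, with $\tau=\sigma(E)$, reduces to $(1-z)^{|E|-M}$, and so $|E|\le M$. Hence, for $\theta\ge M$, some $M$ of the values $X_1,\dots,X_\theta$ already give the state $S_\theta$, and none of the others modifies it. A union bound, as in the sample compression argument of Littlestone and Warmuth, gives
\[
\nu_\theta(a>c)\le\binom\theta M(1-c)^{\theta-M},\qquad 0<c<1 .
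\]
It follows that
\[
M\int_0^c\Lambda(u,\{a>c\})\,u^{M-1}\Bigl(\frac{1-u}{1-c}\Bigr)^{\theta-M}du\le1 .
\]
Letting $\theta\to\infty$, we get $\Lambda(u,\{a>c\})=0$ for almost every $u<c$. Taking all rational $c$ proves the claim.

\emph{Step 2: the coupling.} When $a(y)\le\alpha(w)$, the measure $Q_w(y,\cdot)=P(y,\cdot)-(1-\alpha(w))\delta_y$ is nonnegative and has mass $\alpha(w)$. Wherever \eqref{eq:good} holds,
\[
\pi_w:=\int Q^*(w,dw')\,\Lambda(w',\cdot)=\int\Lambda(w,dy)\,Q_w(y,\cdot).
\]
By disintegration, there is a Markov kernel $\Gamma$ such that
\[
Q^*(w,dw')\,\Lambda(w',dy')=\pi_w(dy')\,\Gamma(w,y',dw').
\]
Let $(w_j,y_j)_{j\ge0}$ be the Markov chain that starts at $(\star_0,\sigma(\emptyset))$ and has transitions
\[
\alpha(w)^{-1}\,Q_w(y,dy')\,\Gamma(w,y',dw').
\]
The transitions are arbitrary from the exceptional pairs, where \eqref{eq:good} fails or $a(y)>\alpha(w)$.

We show by induction that $(w_0,\dots,w_j)$ is a Markov chain with kernel $Q^*/\alpha$, and that given this list, $y_j$ has law $\Lambda(w_j,\cdot)$. If this holds for $j$, then $w_j$ is a symbol or has a density, so $(w_j,y_j)$ is almost surely not exceptional. Given $(w_0,\dots,w_j)$, the next pair then has law
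\[
\alpha(w_j)^{-1}\pi_{w_j}(dy')\,\Gamma(w_j,y',dw')=\alpha(w_j)^{-1}Q^*(w_j,dw')\,\Lambda(w',dy'),
\]
which completes the induction.

Now let the chain stay in its $j$-th position for a geometric time of mean $1/\alpha(w_j)$, these times being independent given the chain. The first coordinate of the resulting process has the law of $(W_n)$. Given the whole past, the second coordinate moves according to $(1-\alpha(w))\delta_y+Q_w(y,\cdot)=P(y,\cdot)$. So it has the law of $(S_n)$.

Given the chain, the probability of exactly $j$ moves up to time $\theta$ depends only on $\theta$ and $w_0,\dots,w_j$. Therefore the conditional law of $(y_0,\dots,y_j)$ given $\cH^*_\theta=(w_0,\dots,w_j)$ does not depend on $\theta$. Draw from this law and delete repetitions. Then, for each remaining transition $y\to y'$, draw a uniform value conditioned to cause it. The result has the law of $\cH_\theta$, which proves (i).

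\emph{Step 3: the variance.} By (i) and Jensen's inequality, we may assume that $\xi$ is a function of $\cH^*_\theta$. For $M<n<\theta$, let
\[
Z_n=\frac{\mathbf 1\{W_{n+1}=W_n\}}{1-W_n}-1 .
\]
These are martingale differences, and $\E[Z_n^2]=\E[W_n/(1-W_n)]=M/(n-M)$. Under the probability with density $1+Z_n$, the chain stands still from time $n$ to time $n+1$, and its other transitions are unchanged. So $\cH^*_\theta$ then has the law of $\cH^*_{\theta-1}$. This gives $\E[\xi Z_n]=-(1+\nabla b(\theta))$ for each $n$. By Bessel's inequality,
\[
\Var_\theta(\xi)\ge(1+\nabla b(\theta))^2\sum_{n=M+1}^{\theta-1}\frac{n-M}M ,
\]
which is (ii).

Finally, let $(W'_n)$ be the reference chain for $M+1$ cells. The HIP estimator \cite{Co,Ti} is $\sum_{n=0}^{\theta-1}\mathbf 1\{W'_{n+1}\ne W'_n\}/\alpha(W'_n)$. Each term has conditional mean $1$ given the past. So the estimator is unbiased, and its variance is
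\[
\sum_{n=M+1}^{\theta-1}\bigl(\E[1/W'_n]-1\bigr)=\sum_{n=M+1}^{\theta-1}\frac{n-M}M=\frac{(\theta-M)(\theta-M-1)}{2M}.\qedhere
\]
\end{proof}

\end{document}
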